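# A Linear Utility Law for Strongly χ²-Private Data Disclosure with a Noisy Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study data disclosure under the strong χ²-privacy criterion when the user receives the disclosed symbol exactly and the adversary receives it through a fixed channel. All alphabets are finite and the leakage matrix is invertible. The known design, due to Zamani, Oechtering and Skoglund, fixes the reverse kernel of a binary channel and has utility of order $\epsilon^2$. We show that, with the forward kernel fixed, the optimal utility is $c\epsilon+o(\epsilon)$ with $c>0$ for every invertible channel other than a permutation. We characterize $c$ and find the order of the utility for all remaining channels. We then determine how much of $c$ is lost by moving all posteriors along one direction, as singular-vector designs do. For invertible channels the loss factor is at most $4K_G$, where $K_G$ is the Grothendieck constant. Among invertible channels that pass one bit without noise, its supremum is exactly $2K_G$. For channels with more outputs than inputs the loss is unbounded, and $c$ is NP-hard to approximate within a factor almost linear in the number of inputs.

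## I. Introduction

Data intended for one party are often overheard by another. The second party usually has the worse view, so a privacy mechanism should be able to turn its observation noise into utility.

Several information-theoretic models describe the trade-off between privacy and utility. In [2], both are measured by mutual information. In [3], the design under perfect privacy is reduced to a linear program, whose value is zero for an invertible leakage matrix. Average χ² leakage is studied in [4], and average total variation in [5]. In [1], Zamani, Oechtering and Skoglund introduce the strong χ²-privacy criterion, which bounds the χ²-divergence of every posterior by $\epsilon^2$. They show that the optimal utility is $\frac12\sigma^2\epsilon^2+o(\epsilon^2)$, where $\sigma$ is the largest singular value of a matrix. Their approach has been carried over to non-invertible leakage matrices [6], local information privacy [7], multi-level constraints [8] and $\alpha$-lift [9]. In these later works the constraint is placed on the disclosed symbol itself.

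The closest result to ours is the first extension in [1, Sec. V-A]. There, as in the wiretap channel [10], the adversary observes a noisy version of the disclosed symbol. The channel is binary and is specified by its reverse kernel. The noise multiplies the quadratic law by a constant, and the principal singular vector remains optimal. To our knowledge, this is the best available result for a noisy adversary under the strong criterion.

In this paper, we fix the forward kernel, so that the noise does not depend on the mechanism. The agent can then send an uninformative symbol most of the time and a very informative one with probability of order $\epsilon$. The adversary confuses the rare symbol with a corrupted common one, while the user does not. On the very channel produced by the design in [1], this raises the utility from order $\epsilon^2$ to order $\epsilon$, unless that channel is noiseless.

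The use of rare symbols comes from flash signaling [11] and covert communication [12], [13], where support conditions on the channel also decide the order of the answer. Our rounding arguments use Grothendieck's inequality [14], in the spirit of [15], and Gaussian projection as in [16]. For other privacy problems, a sharp approximation factor of $2/\pi$ appears in [17], and NP-hardness of the privacy funnel is proved in [18].

Our contributions, all for finite sources with an invertible leakage matrix, are the following.

**(i)** In Section III we show that the optimal utility is of order $1$, $\epsilon$ or $\epsilon^2$, and we identify the channels of each type. In the linear case we find the exact coefficient and a mechanism attaining it.

**(ii)** In Section IV we explain the result geometrically and compare it with the design in [1] on two examples.

**(iii)** In Sections V-A and V-B we determine the limits of mechanisms that use a single direction. For invertible channels their worst-case loss lies between $2K_G$ and $4K_G$, and it equals $2K_G$ when one bit is passed without noise.

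**(iv)** In Section V-C we show that, for general channels with $m$ inputs, the coefficient is NP-hard to approximate within $m^{1-\eta}$ for every $\eta>0$.

## II. System Model and Problem Formulation

The private data $X$ and the useful data $Y$ take values in finite alphabets of equal size, at least two. Both marginals are positive, and the leakage matrix $P_{X|Y}$ is invertible. We call such a pair a *source*.

The agent observes $Y$ and produces $U\in\mathcal U$, where $m=|\mathcal U|\ge2$. The user receives $U$. The adversary receives the output $V\in\mathcal V$ of a given finite channel $N(v|u)$, so that $X-Y-U-V$. Logarithms are natural.

**Definition 1.** A mechanism $P_{U|Y}$ is *feasible* at level $\epsilon\ge0$ if
$$\chi^2(P_{X|V=v}\|P_X)\le\epsilon^2\quad\text{whenever }P_V(v)>0.$$
The optimal utility $g(\epsilon)$ is the supremum of $I(U;Y)$ over feasible mechanisms.

**Remark 1.** As in [1, Sec. V-A], only the adversary's posteriors are constrained. That work fixes an invertible $P_{U|V}$ rather than $P_{V|U}$. The posteriors given $U$ are then fixed linear combinations of those given $V$, which forces a quadratic law. Our results do not contradict the solution of that formulation.

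For numbers or vectors $(a_u)$, write $(aN)_v=\sum_uN(v|u)a_u$. The channel is *injective* if $sN=0$ implies $s=0$ for $s\in\mathbb R^{\mathcal U}$. It is *invertible* if, in addition, $|\mathcal V|=m$. An input is *masked* if every output that it can produce can also be produced by another input.

For a function $f$ of $Y$, define
$$\|f\|_*^2=\operatorname{Var}\big(\mathbb E[f(Y)|X]\big),\qquad \operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef,$$
where the second definition requires $f\ge0$. Since $P_{X|Y}$ is invertible, $\|f\|_*=0$ only for constant $f$. Hence $\|\cdot\|_*$ is a Euclidean norm on the space $\mathcal H$ of functions of $Y$ modulo constants.

Let $\sigma$ be the largest singular value of $W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}]$, where brackets denote diagonal matrices. If $\mathbb Ef=0$, then $L=W^{-1}[\sqrt{P_Y}]f$ satisfies $L\perp\sqrt{P_X}$, $\|L\|=\|f\|_*$ and $\|WL\|^2=\operatorname{Var}f$. Thus [1, Th. 1] states that
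$$\operatorname{Var}f\le\sigma^2\|f\|_*^2,\tag{1}$$
with equality for a function $\phi$ with $\mathbb E\phi=0$ and $\mathbb E\phi^2=1$. We call $\phi$ the *principal direction*.

**Proposition 1.** *Let $k_u(y)=P_{U|Y}(u|y)$. Then $I(U;Y)=\sum_u\operatorname{Ent}(k_u)$, and the mechanism is feasible if and only if*
$$\|(kN)_v\|_*\le\epsilon\,\mathbb E(kN)_v\quad\text{for all }v.\tag{2}$$
*The supremum defining $g(\epsilon)$ is attained.*

*Proof.* The first identity is the definition of mutual information. We have $P_{V|X}(v|x)=\mathbb E[(kN)_v|X=x]$, so Bayes' rule gives $\chi^2(P_{X|V=v}\|P_X)=\|(kN)_v\|_*^2/P_V(v)^2$. If $P_V(v)=0$, both sides of (2) vanish. Finally, (2) defines a compact set of kernels. ∎

The functional $\operatorname{Ent}$ is continuous, convex, positively homogeneous and zero on constants. Therefore
$$\operatorname{Ent}(t+f)\le\operatorname{Ent}(f)\quad\text{for constants }t\ge0.\tag{3}$$
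For nonzero $f\ge0$, Taylor's theorem and Jensen's inequality give
$$\frac{\operatorname{Var}f}{2\max f}\le\operatorname{Ent}(f)\le\mathbb Ef\,\log\Big(1+\frac{\operatorname{Var}f}{(\mathbb Ef)^2}\Big)\le\min\Big\{\frac{\operatorname{Var}f}{\mathbb Ef},\sqrt{\operatorname{Var}f}\Big\}.\tag{4}$$

## III. Privacy Mechanism Design

In this section we reduce the design for small leakage to a problem that does not involve $\epsilon$. For $a\in\mathcal H$, let
$$\nu(a)=\operatorname{Ent}(a-\min a).$$
This function is continuous, positively homogeneous and positive for $a\ne0$. It need not be even. The role of $\sigma$ will be played by
$$\kappa=\max_{\|a\|_*=1}\nu(a)=\max_{Q\ne P_Y}\frac{D(Q\|P_Y)}{\sqrt{\chi^2(P_{X|Y}Q\,\|\,P_X)}}.$$
The second equality follows from (3) by considering $f=Q/P_Y$.

**Definition 2.** A *pattern* in a Euclidean space is a pair $(p,a)$, where $p$ is a distribution on $\mathcal U$ and the vectors $a_u$ satisfy
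$$\sum_ua_u=0,\qquad\|(aN)_v\|\le(pN)_v\quad\text{for all }v.\tag{5}$$
Its set of *rare symbols* is $F(p)=\{u:p_u=0\}$.

Suppose that $N$ is injective. Each $a_u$ is then a fixed linear combination of the vectors $(aN)_v$, so the patterns in $\mathcal H$ form a compact set. Define
$$c=\max\Big\{\sum_{u\in F(p)}\nu(a_u):(p,a)\text{ is a pattern in }\mathcal H\Big\}.\tag{6}$$
The maximum exists because the objective is upper semicontinuous. The next proposition turns a pattern into a mechanism.

**Proposition 2.** *Let $(p,a)$ be a pattern in $\mathcal H$, and let $f_u=a_u-\min a_u$. Then $\sum_uf_u$ is a constant $\mu\ge0$. For every $\epsilon>0$, the mechanism*
$$k_u=\frac{p_u+\epsilon f_u}{1+\epsilon\mu}\tag{7}$$
*is feasible and satisfies*
$$I(U;Y)\ge\frac{\epsilon}{1+\epsilon\mu}\sum_{u\in F(p)}\nu(a_u).$$

*Proof.* The sum is constant because $\sum_ua_u=0$ in $\mathcal H$. Thus (7) is a kernel. By (5) and $f_u\ge0$,
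$$\|(kN)_v\|_*\le\frac{\epsilon(pN)_v}{1+\epsilon\mu}\le\epsilon\,\mathbb E(kN)_v.$$
A rare symbol contributes $\operatorname{Ent}(k_u)=\epsilon\nu(a_u)/(1+\epsilon\mu)$, and the other contributions are nonnegative. ∎

No mechanism does better to first order.

**Proposition 3.** *If $N$ is injective, then $g(\epsilon)=c\epsilon+o(\epsilon)$ as $\epsilon\to0$.*

*Proof.* The lower bound is Proposition 2. For the upper bound, let $k^\epsilon$ be optimal. Put $p^\epsilon_u=\mathbb Ek^\epsilon_u$, and let $a^\epsilon_u$ be the class of $k^\epsilon_u/\epsilon$ in $\mathcal H$. By (2), $(p^\epsilon,a^\epsilon)$ is a pattern. Take a sequence $\epsilon\to0$ along which $g(\epsilon)/\epsilon$ tends to its upper limit and the patterns converge to some $(p,a)$.

If $p_u>0$, then (1) and (4) give
$$\operatorname{Ent}(k^\epsilon_u)\le\epsilon^2\sigma^2\|a^\epsilon_u\|_*^2/p^\epsilon_u=O(\epsilon^2).$$
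If $p_u=0$, then (3) gives $\operatorname{Ent}(k_u^\epsilon)\le\epsilon\nu(a_u^\epsilon)$. Hence the upper limit is at most $\sum_{u\in F(p)}\nu(a_u)\le c$. ∎

We can now classify all channels.

**Theorem 1.** *For every source and every channel, exactly one of the following holds.*

*(a) The channel is not injective. Then $g(\epsilon)\ge g(0)>0$.*

*(b) The channel is injective and has a masked input. Then $g(\epsilon)=c\epsilon+o(\epsilon)$, where $c>0$ is given by (6).*

*(c) No input is masked. Then, for every $\epsilon$, $g(\epsilon)$ is the same as for the noiseless channel on $\mathcal U$. In particular, $g(\epsilon)=\frac12\sigma^2\epsilon^2+o(\epsilon^2)$.*

*Every invertible channel other than a permutation belongs to case (b).*

*Proof.* For (a), we apply the null-space argument of [3] to the channel. Let $sN=0$ with $s\neq0$. Summing over $v$ gives $\sum_us_u=0$. For nonconstant $f$ and small $t>0$, the kernel $k_u=1/m+ts_uf$ has $I(U;Y)>0$, while every $(kN)_v$ is constant.

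For (b), let $u_0$ be masked and let $p$ be uniform on the other inputs. Then $(pN)_v>0$ for every output that some input can produce. Choose $u_1\ne u_0$, take $a_{u_0}=-a_{u_1}$ small and nonzero, and set the other vectors to zero. This is a pattern, so $c>0$, and Proposition 3 applies.

For (c), each $u$ has an output $v(u)$ that no other input produces. In particular $N$ is injective, so the three cases are disjoint. At $v(u)$, condition (2) reads $\|k_u\|_*\le\epsilon\,\mathbb Ek_u$. These are the constraints of the noiseless channel, and they imply the rest of (2) by the triangle inequality. The expansion is [1, Cor. 2], where it is attained by a binary mechanism.

Finally, if $|\mathcal V|=m$ in case (c), the outputs $v(u)$ exhaust $\mathcal V$, so $N$ is a permutation. ∎

For binary inputs the coefficient factors into a source term and a channel term.

**Corollary 1.** *Let $\mathcal U=\{0,1\}$ and $N(\cdot|0)\ne N(\cdot|1)$. Then $g(\epsilon)=\kappa\lambda\epsilon+o(\epsilon)$, where*
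$$\lambda=\max_{u\in\{0,1\}}\ \min_{v:\,N(v|0)\ne N(v|1)}\frac{N(v|u)}{|N(v|0)-N(v|1)|}.$$
*For a binary symmetric channel with crossover probability $\delta<1/2$, we have $\lambda=\delta/(1-2\delta)$.*

*Proof.* A pattern with a rare symbol has $p$ concentrated on one input $u$, and $a_0=-a_1$. Condition (5) becomes $|N(v|0)-N(v|1)|\,\|a_0\|_*\le N(v|u)$. The direction of $a_0$ is free. ∎

**Remark 2.** By (1) and (4), $\kappa\le\sigma\max_{x>0}\log(1+x^2)/x\approx0.8047\,\sigma$. For binary $Y$, the space $\mathcal H$ is a line and
$$\kappa=\sigma\max_y\sqrt{\frac{P_Y(y)}{1-P_Y(y)}}\,\log\frac1{P_Y(y)}.\tag{8}$$
The bound is attained when one symbol has probability about $0.2032$.

## IV. Geometric Interpretation and Discussions

The kernels that ignore $Y$ form a simplex, parametrized by $P_U$. For an injective channel, the feasible kernels lie in a layer of thickness $O(\epsilon)$ around this simplex. At an interior point, mutual information grows quadratically across the layer, and the Euclidean approximation in [1] applies. On a face where a symbol has probability zero, it can grow linearly.

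For a noiseless adversary, the layer closes up in the coordinates of a symbol as its probability tends to zero. If the symbol is masked, the layer stays open. The optimum then moves to the boundary.

**Example 1.** Let $Y$ be uniform on $\{\pm1\}$, and let $X$ be a symmetrically flipped copy with $\mathbb E[XY]=1/\sigma$. Let $N$ be binary symmetric with $0<\delta<1/2$, and assume $\sigma\epsilon\le1-2\delta$.

Write $k_1(y)=q+dy$. By symmetry we may take $q\le1/2$ and $d\ge0$. The remaining constraints are $d\le q$ and $d\le\sigma\epsilon(\lambda+q)$, so the feasible set is a polygon. Mutual information is convex in the kernel, and at most two vertices have $d>0$. With $h$ the binary entropy function, we obtain exactly
$$g(\epsilon)=\max\Big\{\log2-h\Big(\frac12+\frac{\sigma\epsilon}{2(1-2\delta)}\Big),\ h(t)-\frac12h(2t)\Big\},\qquad t=\frac{\lambda\sigma\epsilon}{1-\sigma\epsilon}.$$
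The first vertex is the design of [1, Cor. 4]. The second uses a rare symbol and is the optimal one for all small $\epsilon$.

**Example 2.** Take the source of [1, Example 1], for which $P_Y=(1/4,3/4)$ and $\sigma\approx7.4012$. By (8), $\kappa\approx5.92$. Let the reverse kernel in [1, Cor. 4] be binary symmetric with $\delta=1/4$. That design has uniform $U$, so its forward channel is the same binary symmetric channel. Its utility is approximately $2\sigma^2\epsilon^2\approx109.6\,\epsilon^2$.

On this channel and under the same criterion, mechanism (7) has utility at least $2.96\,\epsilon/(1+8.55\,\epsilon)$. At $\epsilon=10^{-3}$ this is more than 26 times larger.

## V. Extensions

All mechanisms in [1] move the posteriors along one line through $P_Y$ and are found by computing a singular vector. We now ask how far these two features extend to larger channels.

### A. Mechanisms with a single direction

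Let $N$ be injective with a masked input. A mechanism has a *single direction* if its posteriors $P_{Y|U=u}$ lie on one line through $P_Y$. Equivalently, the $k_u$ are multiples of one element of $\mathcal H$. The line may be chosen freely.

This property is preserved by (7) and by the limit in Proposition 3. Hence the best such utility is $c_1\epsilon+o(\epsilon)$, where $c_1$ is given by (6) restricted to $a_u=s_ua$ with real $s_u$. The worst-case loss on the channel is
$$\rho(N)=\sup_{\text{sources}}\frac c{c_1}.$$
With $s^+=\max\{s,0\}$, define two constants that depend only on $N$:
$$\Lambda_1=\max_{\text{patterns }(p,s)\text{ in }\mathbb R}\ \sum_{u\in F(p)}s_u^+,\qquad\Lambda=\max_{\text{patterns }(p,a)\text{ in }\mathbb R^m}\ \sum_{u\in F(p)}\|a_u\|.$$

**Theorem 2.** *Let $N$ be injective with a masked input. For every source,*
$$\kappa\Lambda_1\le c_1\le c\le\kappa\Lambda.\tag{9}$$
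*If all transition probabilities of $N$ are positive, then, over all sources,*
$$\inf\frac c\kappa=\Lambda_1,\qquad\sup\frac c\kappa=\Lambda,\qquad\rho(N)=\frac\Lambda{\Lambda_1}.$$

*Proof.* See Appendix A. ∎

For a real matrix $A$, let $\|A\|_{\infty\to1}=\max_{\|t\|_\infty\le1}\|At\|_1$. Grothendieck's inequality [14] states that
$$\sum_u\Big\|\sum_vA_{uv}y_v\Big\|\le K_G\|A\|_{\infty\to1}\tag{10}$$
for all vectors $y_v$ in the unit ball of any Euclidean space. Here $K_G$ is the least constant valid for all matrices, and $1.67<K_G<1.783$.

We write $N_0\otimes I_2$ for the channel that sends $(u,i)$ to $(v,i)$ with probability $N_0(v|u)$, where $i\in\{1,2\}$. It models a message with one bit that the adversary sees without noise.

**Theorem 3.** *Let $N$ be injective with a masked input.*

*(a) If $N$ is invertible, then $\rho(N)\le\Lambda/\Lambda_1\le4K_G$.*

*(b) If $N=N_0\otimes I_2$ with $N_0$ invertible, then $\rho(N)\le\Lambda/\Lambda_1\le2K_G$. The supremum of $\rho(N)$ over these channels is exactly $2K_G$.*

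*(c) In general, $\rho(N)\le\Lambda/\Lambda_1\le2\sqrt{\pi\log(2|\mathcal V|)}$. For every $d\ge1$, some such channel has $|\mathcal V|=2^d$ and $\rho(N)\ge\sqrt d/2$.*

*Proof.* See Appendix B. ∎

For invertible channels, the factorization in Corollary 1 therefore survives up to a universal constant. That constant cannot be less than $2K_G>3.34$.

### B. The principal direction at every leakage level

The direction that attains $\kappa$ need not be the principal one. Nevertheless, the principal direction has a guarantee that holds for all $\epsilon$ and does not depend on the size of the channel.

**Theorem 4.** *Let $N$ be invertible and let $B=\max_y|\phi(y)|$. For every $\epsilon>0$, some feasible mechanism with the single direction $\phi$ satisfies*
$$I(U;Y)\ge\min\Big\{\frac{g(\epsilon)}{160B},\frac1{8B^2}\Big\}.$$
*The factor $B$ in the first term is necessary up to a logarithm. On a binary symmetric channel with $0<\delta<1/2$, there are ternary sources with arbitrarily large $B$ for which direction $\phi$ attains only an $O((\log B)/B)$ fraction of $c$.*

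*Proof.* See Appendix C. ∎

### C. Complexity of the design

For a general channel, one must also decide which symbols are rare and which ones hide them. This choice is hard even for the simplest source.

**Theorem 5.** *Let $X=Y$ be a uniform bit, and let the input of the problem be an injective channel with rational entries, not necessarily square. For every $\eta>0$, it is NP-hard to approximate $c$, or $g(1/m)$, within a factor $m^{1-\eta}$. On the other hand, $c$ can be approximated within a factor $m$ by solving $m$ linear programs.*

*Proof.* See Appendix D. ∎

## VI. Conclusion

For a fixed invertible channel to the adversary, any amount of noise changes the optimal utility from quadratic to linear in $\epsilon$. The gain comes from rare symbols, whose posteriors lie outside the range of the Euclidean approximation. A single direction remains optimal to first order up to a universal constant, but this fails for general rectangular channels.

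Two questions remain open for arbitrary invertible channels. We have located the worst-case loss only within $[2K_G,4K_G]$, and our hardness proof does not cover square channels.

## Appendix A

Let $a$ be a unit vector attaining $\kappa$, and let $(p,s)$ attain $\Lambda_1$. The pattern $a_u=s_ua$ gives $c_1\ge\kappa\Lambda_1$. The bound $c\le\kappa\Lambda$ follows from $\nu(a_u)\le\kappa\|a_u\|_*$, because $m$ vectors span at most $m$ dimensions. This proves (9).

Put $\kappa'=\max_{\|a\|_*=1}(\nu(a)+\nu(-a))$. If $(p,s)$ is a real pattern, then so is $(p,-s)$. Hence
$$\kappa\le\kappa',\qquad c_1\le\kappa'\Lambda_1.\tag{11}$$
For binary $Y$ we have $c=c_1$, and the two values $\nu(\pm a)$ are the two terms in (8). Their ratio tends to zero as $\min_yP_Y(y)\to0$. Thus $\kappa'/\kappa\to1$, and $\inf c/\kappa=\Lambda_1$.

The remaining claims need two lemmas.

**Lemma 1.** *Given a positive $P_Y$, every Euclidean norm on $\mathcal H$ is proportional to $\|\cdot\|_*$ for some source with marginal $P_Y$.*

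*Proof.* Write the squared norm as $\mathbb E[(Sf)^2]$, where $S$ is self-adjoint on $L^2(P_Y)$, vanishes on constants, and is positive definite on functions of mean zero. For small $\zeta>0$, the operator $f\mapsto\mathbb Ef+\zeta Sf$ has positive entries. It is invertible, fixes constants and preserves means. It is therefore the conditional expectation operator of a source with $P_X=P_Y$. For this source, $\|f\|_*^2=\zeta^2\mathbb E[(Sf)^2]$. ∎

Rescaling the norm multiplies $c,c_1,\kappa,\kappa'$ by a common factor. When studying their ratios, we may therefore prescribe the norm freely.

**Lemma 2.** *Let $N$ be injective, and let $(p,x)$ be a pattern in $\mathbb R^d$ with $(pN)_v>0$ for all $v$. Then*
$$\sup_{\text{sources}}\frac c{\kappa'}\ge\sum_{u\in F(p)}\|x_u\|.$$

*Proof.* Fix a small $\eta>0$. We build a source in which every $x_u$ is a nearly optimal direction, while no line is useful in both orientations.

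*Step 1: Making all directions equally useful.* For a bounded random vector $Z$ in $\mathbb R^d$, let
$$\nu_0(x)=\operatorname{Ent}\big(\langle x,Z\rangle-\min\langle x,Z\rangle\big),$$
where the minimum is over the support. If $Z$ is uniform on a sphere, $\nu_0$ is a positive multiple of the norm. A fine quantization of $Z$ changes $\nu_0$ uniformly little on the unit sphere, and a translation does not change it. After rescaling, we obtain a finitely supported $Z$ with $\mathbb EZ=0$ and
$$(1-\eta)\|x\|\le\nu_0(x)\le\|x\|\quad\text{for all }x.$$

*Step 2: Removing one orientation.* Let $\mathcal Y$ be the disjoint union of the support of $Z$ and a copy of $\mathcal U$. Let $Y=Z$ with probability $1-\theta$, and let $Y$ be uniform on $\mathcal U$ otherwise. For $t\in\mathbb R^{\mathcal U}$, put $x(t)=\sum_ut_ux_u$ and
$$f_t(z)=\langle x(t),z\rangle,\qquad f_t(u)=Mt_u,\qquad\|t\|_0^2=\|x(t)\|^2+\eta^2\|t\|^2,$$
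where $M>0$ is chosen below. If $f_t$ is constant, then $x(t)=0$, so the constant is zero and $t=0$. Thus $t\mapsto f_t$ embeds $\mathbb R^{\mathcal U}$ in $\mathcal H$.

For fixed $M$, as $\theta\to0$, $\nu(f_t)$ converges uniformly on bounded sets to
$$\bar\nu(t)=\operatorname{Ent}\big(f_t(Z)-\min\nolimits_{\mathcal Y}f_t\big).$$
By (3), $\bar\nu(t)\le\nu_0(x(t))\le\|t\|_0$. For a coordinate vector $e_u$, the minimum of $f_{e_u}$ is attained on the support of $Z$, since $\mathbb EZ=0$. Hence $\bar\nu(e_u)=\nu_0(x_u)$.

There is $\gamma>0$, independent of $M$, such that $\|t\|_0=1$ implies $\|t\|_\infty\ge\gamma$. For such $t$, one of $\pm t$ has a coordinate at most $-\gamma$. For that sign, the variable in the definition of $\bar\nu$ has mean at least $M\gamma$ and variance at most $\mathbb E\|Z\|^2$. By (4), its value of $\bar\nu$ is at most $\eta$ once $M$ is large. Fix such an $M$, and then a small $\theta$, to obtain
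$$\nu(f_t)+\nu(-f_t)\le(1+2\eta)\|t\|_0,\qquad\nu(f_{e_u})\ge(1-2\eta)\|x_u\|.$$

*Step 3: Choosing the norm.* Fix a complement of $\{f_t\}$ in $\mathcal H$, with any Euclidean norm. For $f'$ in this complement, prescribe
$$\|f_t+f'\|_*^2=\|t\|_0^2+R^2\|f'\|^2.$$
As $R\to\infty$, the unit ball decreases to $\{f_t:\|t\|_0\le1\}$. Since $\nu$ is continuous, $\kappa'\le1+3\eta$ for large $R$.

*Step 4: Lifting the pattern.* Choose $u_0$ with $p_{u_0}>0$. Let $t^u=e_u$ for $u\ne u_0$, and let $t^{u_0}=-\sum_{u\ne u_0}e_u$. Then $\sum_ut^u=0$ and $x(t^u)=x_u$ for all $u$. Every coordinate of $\sum_uN(v|u)t^u$ lies in $[-1,1]$, so
$$\Big\|\sum_uN(v|u)t^u\Big\|_0\le(pN)_v+\eta\sqrt m\le(1+C\eta)(pN)_v,$$
where $C=\sqrt m/\min_v(pN)_v$. Thus $a_u=f_{t^u}/(1+C\eta)$ defines a pattern in $\mathcal H$, and
$$\frac c{\kappa'}\ge\frac{1-2\eta}{(1+C\eta)(1+3\eta)}\sum_{u\in F(p)}\|x_u\|.$$
Letting $\eta\to0$ proves the lemma. ∎

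If $N$ has positive entries, Lemma 2 applies to a pattern attaining $\Lambda$. Together with (9) and (11), it gives $\sup c/\kappa=\Lambda$ and $\rho(N)=\Lambda/\Lambda_1$. This proves Theorem 2.

## Appendix B

By (9), $\rho(N)\le\Lambda/\Lambda_1$. We first round vector patterns to real ones.

**Lemma 3.** *Let $N$ be invertible, let $(p,a)$ be a pattern in a Euclidean space, and let $w_u\ge0$. Then there is a real pattern $(p,s)$ with*
$$\sum_uw_u|s_u|\ge\frac1{2K_G}\sum_uw_u\|a_u\|.$$

*Proof.* Let $r=pN$ and $y_v=(aN)_v/r_v$, with $y_v=0$ if $r_v=0$. Then $\|y_v\|\le1$ and $\sum_vr_vy_v=\sum_ua_u=0$. Since $N$ is invertible, the equations
$$(s(t)N)_v=r_v\Big(t_v-\sum_{v'}r_{v'}t_{v'}\Big)$$
define a linear map $t\mapsto s(t)$. Summing over $v$ gives $\sum_us_u(t)=0$. Applied to the vectors $y_v$, the same map returns $a$. By (10), some $t$ with $\|t\|_\infty\le1$ satisfies $\sum_uw_u|s_u(t)|\ge K_G^{-1}\sum_uw_u\|a_u\|$. The pair $(p,s(t)/2)$ is a pattern. ∎

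*Part (a).* Apply Lemma 3 with $w$ the indicator of $F(p)$. Both $(p,s)$ and $(p,-s)$ are patterns, so $\sum_{u\in F(p)}|s_u|\le2\Lambda_1$. Hence $\Lambda\le4K_G\Lambda_1$.

*Part (b), upper bound.* Split a pattern into the two blocks $(p^i,a^i)$. Let $\omega_i=\sum_up^i_u$ and $F_i=\{u:p^i_u=0\}$. If $\omega_i=0$, then $a^i=0$ by injectivity.

Otherwise, apply (10) as in Lemma 3, now to the map defined by $(s(t)N_0)_v=(p^iN_0)_vt_v$. This gives a real $s$ with
$$|(sN_0)_v|\le(p^iN_0)_v,\qquad\sum_{u\in F_i}|s_u|\ge K_G^{-1}\sum_{u\in F_i}\|a^i_u\|.$$
The distribution $(p^i,p^i)/(2\omega_i)$ and the numbers $(s,-s)/(2\omega_i)$ form a real pattern for $N$. Its value in the definition of $\Lambda_1$ is $\sum_{u\in F_i}|s_u|/(2\omega_i)$. Therefore $\sum_{u\in F_i}\|a^i_u\|\le2K_G\omega_i\Lambda_1$. Summing over $i$ gives $\Lambda\le2K_G\Lambda_1$.

*Part (b), lower bound.* Fix a small $\eta>0$. Choose $A$ with $\|A\|_{\infty\to1}=1$ and vectors $y_v$ in a unit ball such that $\sum_u\|(Ay)_u\|\ge K_G-\eta$. By padding with zeros, we may take $A$ square. Form the $n\times n$ matrix and the family of vectors
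$$\hat A=\frac14\begin{bmatrix}A&-A&0\\-A&A&0\\0&0&0\end{bmatrix},\qquad\hat y=(y,-y,0),$$
where the last block has size one. The rows and columns of $\hat A$ sum to zero, and $\|\hat A\|_{\infty\to1}\le1$. Also, $\hat A\hat y=(Ay/2,-Ay/2,0)$.

Let $J$ have all entries $1/n$. Adding a suitable small multiple of $I-J$ to $\hat A$ gives a matrix $G$ that is invertible on the zero-sum subspace and satisfies
$$\|G\|_{\infty\to1}\le1+\eta,\qquad\sum_{u<n}\|(G\hat y)_u\|\ge K_G-2\eta.$$
Let $G^+$ be its inverse on that subspace, extended by zero on constants. Define
$$N_0^{T}=J+\zeta G^+,\qquad\text{so that}\qquad(N_0^T)^{-1}=J+\zeta^{-1}G.$$
Here the rows of $N_0$ are indexed by inputs. For small $\zeta>0$, $N_0$ is a channel with all entries in $[(1-\eta)/n,(1+\eta)/n]$. Let $N=N_0\otimes I_2$.

In any real pattern, $b^i=N_0^Ts^i$ satisfies $\|b^i\|_1\le\omega_i$ and $\|b^i\|_\infty\le\omega_i(1+\eta)/n$. Hence $\|s^i\|_1\le\omega_i\big(1+(1+\eta)^2/(\zeta n)\big)$. Since $s$ sums to zero, its positive part has mass $\|s\|_1/2$. Thus
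$$\Lambda_1\le\frac12\Big(1+\frac{(1+\eta)^2}{\zeta n}\Big).$$

Now put mass $1/2$ on the last input of each block, and take $a^1=a^2=(1-\eta)G\hat y/(2\zeta n)$. These vectors sum to zero, and $N_0^Ta^i=(1-\eta)\hat y/(2n)$. We thus have a pattern with $pN$ positive everywhere and
$$\sum_{u\in F(p)}\|a_u\|\ge\frac{(1-\eta)(K_G-2\eta)}{\zeta n}.$$
Lemma 2 and (11) give
$$\rho(N)\ge\frac{2(1-\eta)(K_G-2\eta)}{\zeta n+(1+\eta)^2}.$$
Let $\zeta\to0$ and then $\eta\to0$.

*Part (c).* Given a pattern, define $y_v$ as in Lemma 3. For a standard Gaussian vector $\xi$, put $s_u=\langle\xi,a_u\rangle$ and $T=\max_v|\langle\xi,y_v\rangle|$. If $T>0$, then $(p,s/T)$ is a pattern. If $T=0$, then $s=0$ by injectivity. In both cases $\sum_{u\in F(p)}s_u^+\le T\Lambda_1$. Taking expectations, and using $\mathbb Es_u^+=\|a_u\|/\sqrt{2\pi}$ and $\mathbb ET\le\sqrt{2\log(2|\mathcal V|)}$, proves the upper bound.

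For the lower bound, let $\mathcal U=\{0,\dots,d\}$, $\mathcal V=\{\pm1\}^d$ and
$$N(v|0)=2^{-d},\qquad N(v|u)=2^{-d}(1+v_u)\quad(u\ge1).$$
This channel is injective, and input $1$ is masked. A real pattern satisfies $|\sum_{u\ge1}v_us_u|\le2$ for all $v$. Hence $\sum_{u\ge1}|s_u|\le2$, so $\|s\|_1\le4$ and $\Lambda_1\le2$.

Now take $p$ concentrated on $0$, $a_u=e_u/\sqrt d$ for $u\ge1$, and $a_0=-\sum_{u\ge1}a_u$. This is a pattern with $pN$ positive everywhere and $\sum_{u\in F(p)}\|a_u\|=\sqrt d$. Lemma 2 and (11) give $\rho(N)\ge\sqrt d/2$.

## Appendix C

Let $k$ be optimal at level $\epsilon$. Put $p_u=\mathbb Ek_u$ and $a_u=k_u-p_u$, and let $\|\cdot\|_2$ be the norm of $L^2(P_Y)$. By (1) and (2), $(p,a/(\sigma\epsilon))$ is a pattern in $L^2(P_Y)$.

Define $w_u=\min\{1,\|a_u\|_2/p_u\}$, with $w_u=0$ if $p_u=0$. Let $S=\sum_uw_u\|a_u\|_2$. Then $\sum_up_uw_u^2\le S$, and (4) gives $g(\epsilon)\le S$. We may assume $S>0$. By Lemma 3, there is a real $s$ with
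$$\sum_us_u=0,\qquad|(sN)_v|\le\sigma\epsilon(pN)_v,\qquad S':=\sum_uw_u|s_u|\ge\frac S{2K_G}.$$

Consider the kernel
$$k'_u=\frac{p_u+B|s_u|+s_u\phi}{1+B\|s\|_1}.$$
It satisfies (2) because $\|\phi\|_*=1/\sigma$. By the first inequality in (4), its utility is at least
$$\frac T{2(1+B\|s\|_1)},\qquad\text{where }T=\sum_{u:s_u\ne0}\frac{s_u^2}{p_u+2B|s_u|}.$$
Two applications of the Cauchy–Schwarz inequality, the first using $w_u^2\le w_u$, give
$$S'^2\le T(S+2BS'),\qquad\|s\|_1^2\le T(1+2B\|s\|_1).$$
Since $B\ge1$ and $K_G<1.783$, the first of these yields
$$T\ge\frac S{4K_G(K_G+B)}\ge\frac{g(\epsilon)}{20B}.$$
The second yields $B\|s\|_1\le\max\{1,3B^2T\}$, so $1+B\|s\|_1\le4\max\{1,B^2T\}$. The utility is therefore at least $\frac18\min\{T,B^{-2}\}$, which proves the bound.

For the last claim, let $P_Y=(\theta,\frac{1-\theta}2,\frac{1-\theta}2)$ with $\theta$ small. Let $\phi_1$ be the indicator of the first symbol, normalized to mean zero and variance one. Let $\phi_2=(0,1,-1)/\sqrt{1-\theta}$. Using Lemma 1, prescribe a norm in which $\phi_1$ and $\phi_2$ are orthogonal with lengths $1$ and $2$.

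Then $\phi=\pm\phi_1$ and $B=\sqrt{(1-\theta)/\theta}$. Direct calculation gives
$$\nu(\phi_1)=\frac{\log(1+B^2)}B,\qquad\nu(-\phi_1)=B\log(1+B^{-2})\le\frac1B,\qquad\nu(\phi_2)=\sqrt{1-\theta}\,\log2.$$
The proofs of Proposition 3 and Corollary 1, restricted to direction $\phi$, give the coefficient $\lambda\max\{\nu(\phi_1),\nu(-\phi_1)\}$. The unrestricted coefficient satisfies $c\ge\lambda\nu(\phi_2)/2$. The ratio is $O((\log B)/B)$.

## Appendix D

Consider a simple graph on $\{1,\dots,n\}$ with at least one edge, and let $\alpha$ be its independence number. The channel inputs are $0,1,\dots,n$, so $m=n+1$. The outputs are $0,1,\dots,n$ and the edges. For a vertex $u$, put $w_u=1-\deg(u)/n>0$ and
$$N(u|u)=w_u,\qquad N(e|u)=\frac1n\ \ (e\ni u),\qquad N(u|0)=\frac{w_u}n.$$
Put $N(0|0)=1-\sum_uw_u/n$, which is positive because there is an edge. All other transitions have probability zero. The outputs $0,1,\dots,n$ show that $N$ is injective.

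Let $X=Y$ be uniform on $\{\pm1\}$. Every mechanism has the form $k_u(y)=p_u+\epsilon s_uy$. Condition (2) becomes
$$|s_0|\le p_0,\qquad\Big|s_u+\frac{s_0}n\Big|\le p_u+\frac{p_0}n,\qquad|s_u+s_{u'}|\le p_u+p_{u'},\tag{12}$$
for all vertices $u$ and all edges $\{u,u'\}$. We claim that
$$\frac{\alpha\epsilon}{5n}\le g(\epsilon)\le\frac{12\alpha\epsilon}n\qquad\text{for }0<\epsilon\le\frac1n.\tag{13}$$

*Upper bound.* By (4), the inputs with $|s_u|\le2p_u$ contribute at most $4\epsilon^2$ in total. These include input $0$. Any other input satisfies
$$|s_u|\le p_u+\frac2n\le\frac{|s_u|}2+\frac2n,$$
so it contributes at most $\epsilon|s_u|\le4\epsilon/n$. By the last constraint in (12), two such inputs with the same sign of $s_u$ are not adjacent. There are therefore at most $2\alpha$ of them, and $g(\epsilon)\le4\epsilon^2+8\alpha\epsilon/n\le12\alpha\epsilon/n$.

*Lower bound.* Let $I$ be a maximum independent set. Put $p_0=1/2$, and spread the remaining mass evenly over the vertices outside $I$. Let $s_u=1/(2n)$ on $I$, $s_0=-\alpha/(2n)$, and $s_u=0$ elsewhere. These numbers sum to zero and satisfy (12), so $a_u(y)=s_uy$ defines a pattern with $F(p)=I$. Here $\nu(a_u)=|s_u|\log2$ and $\mu=\alpha/n\le1$. Since $\epsilon\le1/2$, Proposition 2 gives
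$$g(\epsilon)\ge\frac{\alpha\epsilon\log2}{2n(1+\epsilon)}\ge\frac{\alpha\epsilon}{5n}.$$

By (13), each of $c$ and $g(1/m)$ determines $\alpha$ within a factor $60$. For every $\eta>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\eta}$ [19]. Applying this with $\eta/2$ absorbs the constant and proves the hardness claim.

Finally, for this source and any injective channel, $c$ is $\log2$ times the maximum of $\sum_{u\in F(p)}|s_u|$ over real patterns. For each $u$, maximizing $s_u$ over real patterns with $p_u=0$ is a linear program. Patterns are invariant under $s\mapsto-s$, so the largest of these $m$ values lies between $c/(m\log2)$ and $c/\log2$.
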